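# Exact last-iterate rates of multi-step methods for systems of variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic forward–backward method for two or more monotone inclusions with a common solution in a Hilbert space. The step sizes lie in a fixed compact subinterval of the usual range. We determine, up to constant factors, the worst possible value of the largest individual residual at the $n$th iterate. If the step sizes change at most $q$ times, this value has order $n^{-1/2^{q+2}}$. With a Halpern anchor of weight $2/(t+t_0)$ at step $t$, it has order $n^{-1/2^{q+1}}$. We also find the exact order under bounds on the total variation and the increments of the step sizes, and we show that monotone step sizes allow arbitrarily slow convergence. For affine problems in $\mathbf R^d$, $d\ge2$, and unrestricted changes, the exact order is $n^{-1/2^{d-1}}$. All lower bounds use two linear skew operators, and they also hold for extragradient steps.

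**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** system of variational inclusions; forward–backward method; extragradient method; viscosity method; last iterate; variable step size

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. A mapping $B:H\to H$ is $\zeta$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\zeta\|Bx-By\|^2$ for all $x,y$. A bounded linear operator $A$ is *skew* if $A^*=-A$.

Given maximal monotone operators $R_1,\dots,R_m$ and $\zeta$-inverse-strongly monotone mappings $B_1,\dots,B_m$, consider the system

$$0\in B_kx+R_kx,\qquad k=1,\dots,m. \tag{1.1}$$

Its solution set $\Omega$ is assumed to be nonempty. The members of the system may be variational inequalities, monotone equilibrium problems, or fixed point problems for strict pseudocontractions. The $k$th inclusion is the fixed point equation of

$$T_{k,\lambda}=(I+\lambda R_k)^{-1}(I-\lambda B_k).$$

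We take all step sizes $\lambda$ from an interval $[a,b]$ with $0<a<b<2\zeta$. The violation of (1.1) is measured by the *largest individual residual*

$$\rho(x)=\max_{1\le k\le m}\|x-T_{k,b}x\|.$$

Ceng and Wen [1], extending the multi-step scheme of Marino, Muglia and Yao [2], placed the product $T_{m,\lambda_{m,t}}\cdots T_{1,\lambda_{1,t}}$ inside a relaxed extragradient iteration with viscosity weights $\alpha_t$. They obtained strong convergence under a list of hypotheses which includes

$$\sum_t|\lambda_{k,t}-\lambda_{k,t-1}|<\infty\qquad\text{or}\qquad|\lambda_{k,t}-\lambda_{k,t-1}|=o(\alpha_t). \tag{1.2}$$

Their proof first shows that consecutive iterates become close, and then that each individual residual tends to zero. It gives no rate. This raises two questions. How small is $\rho(x_n)$ after $n$ steps? How does the answer depend on hypotheses such as (1.2)?

For a single problem the rates are known. The proximal point method has residual $O(n^{-1/2})$ for arbitrary steps in $[a,b]$ (Brézis and Lions [3]), and this order is exact [4]. A Halpern anchor improves it to $O(1/n)$ for constant steps [5, 6]. The last iterate of Korpelevich's extragradient method [7], with a suitable constant step, also has residual $O(n^{-1/2})$ [8, 9].

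For several problems, the residual of the product is only part of the question, because the individual displacements may cancel. Quantitative results for products were obtained by Leuştean and Nicolae [10] and by Kohlenbach [11]. The standard passage from the product to its factors loses a square root. For cyclic projections onto subspaces, the individual residuals are nevertheless $o(n^{-1/2})$ (Reich and Zalas [12]; see also [13]).

In this paper we answer both questions for the cyclic forward–backward scheme (3.1). We treat a *plain* version and an *anchored* version, the latter with weights $\alpha_t=2/(t+t_0)$. For $m\ge2$ and $\operatorname{dist}(x_0,\Omega)\le1$, the worst value of $\rho(x_n)$ has the following exact order.

| Step sizes in $[a,b]$ | Plain | Anchored |
|---|---|---|
| constant | $n^{-1/4}$ | $n^{-1/2}$ |
| at most $q$ changes | $n^{-1/2^{q+2}}$ | $n^{-1/2^{q+1}}$ |
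| total variation at most $V\le1$ | $n^{-1/4}+V$ | $n^{-1/2}+V$ |
| arbitrary, for affine problems in $\mathbf R^d$, $d\ge2$ | $n^{-1/2^{d-1}}$ | $n^{-1/2^{d-1}}$ |

These results differ from those for one problem in three ways.

(i) With constant steps, the last iterate of the plain method can be polynomially worse than the best iterate, whose residual is always $O(n^{-1/2})$.

(ii) Each change of step size costs a further square root, and the anchor compensates for exactly one change. About $\log_2\log_2n$ changes suffice to make the $n$th residual of order one.

(iii) The two alternatives in (1.2) have very different effects. For our anchor weights, the second gives the rate $O(n^{-1/4})$. The first guarantees no rate, even when the steps are monotone.

The upper bounds are short, and the main work is the construction in Proposition 3.2. Its error analysis uses an inequality of the type introduced by Passty [14], applied to the inexact steps of Solodov and Svaiter [15]. The device of moving a vector along an orthonormal sequence on widely separated time scales has a precedent in the divergence examples for projections of Kopecká and Paszkiewicz [16].

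## 2 Preliminaries

We fix $m\ge2$, the numbers $\zeta,a,b$, and a relaxation parameter $\beta\in[0,1)$. The letters $c,C$ denote positive constants that depend only on these five numbers, unless stated otherwise. We write $X\asymp Y$ if $cY\le X\le CY$.

**Lemma 2.1** *Let $\lambda,\lambda'\in[a,b]$ and $S=T_{k,\lambda}$. For all $x,y\in H$,*

$$\|Sx-Sy\|^2\le\|x-y\|^2-\Bigl(1-\frac b{2\zeta}\Bigr)\|(x-Sx)-(y-Sy)\|^2, \tag{2.1}$$

$$\|T_{k,\lambda'}x-T_{k,\lambda}x\|\le\frac{|\lambda'-\lambda|}{\lambda}\|x-T_{k,\lambda}x\|. \tag{2.2}$$

*In particular, $\|x-T_{k,\lambda}x\|\asymp\|x-T_{k,b}x\|$.*

*Proof* Inequality (2.1) is the averagedness of the forward–backward operator [17, Proposition 26.1]. For (2.2), fix $x$ and let $J_\lambda$ be the resolvent of the shifted operator $R_k+B_kx$. Then $T_{k,\lambda}x=J_\lambda x$. The resolvent identity gives

$$J_\lambda x=J_{\lambda'}\Bigl(\frac{\lambda'}\lambda x+\Bigl(1-\frac{\lambda'}\lambda\Bigr)J_\lambda x\Bigr),$$

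and $J_{\lambda'}$ is nonexpansive. □

For $\lambda\in[a,b]^m$, put $T_\lambda=T_{m,\lambda_m}\cdots T_{1,\lambda_1}$.

**Lemma 2.2** *The mapping $T_\lambda$ is nonexpansive. For $x\in H$, $p\in\Omega$ and $\lambda'\in[a,b]^m$:*

(i) $\|x-T_\lambda x\|\le C\rho(x)$;

(ii) $c\rho(x)^2\le\|x-p\|^2-\|T_\lambda x-p\|^2$;

(iii) $\|T_\lambda x-T_{\lambda'}x\|\le C|\lambda-\lambda'|_\infty\,\rho(x)$.

*Proof* Put $y_0=x$ and $y_k=T_{k,\lambda_k}y_{k-1}$. Then
$$\|y_k-x\|\le\|y_{k-1}-x\|+\|T_{k,\lambda_k}x-x\|,$$
so $\|y_k-x\|\le C\rho(x)$. This gives (i). Since $\rho$ is $2$-Lipschitz, it also gives $\rho(y_k)\le C\rho(x)$. Replacing the factors one at a time and using (2.2) proves (iii).

By (2.1),

$$c\sum_k\|y_k-y_{k-1}\|^2\le\|x-p\|^2-\|T_\lambda x-p\|^2. \tag{2.3}$$

Since $\|x-T_{k,\lambda_k}x\|\le2\|x-y_{k-1}\|+\|y_{k-1}-y_k\|$, we obtain (ii). □

Put $\theta=\max\{\frac12,|1-\frac a\zeta|,|1-\frac b\zeta|\}<1$.

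**Definition 2.1** (cf. [15]) Let $A$ be skew and $\lambda>0$. A point $x'$ is a *$\lambda$-step for $A$ from $x$* if there is a point $y$ with

$$x'=x-\lambda Ay,\qquad\|x'-y\|\le\theta\|x-y\|.$$

In this case $\|x-y\|\asymp\|x-x'\|$. The resolvent step $x'=(I+\lambda A)^{-1}x$ is an example, with $y=x'$.

**Lemma 2.3** *Let $A_1,A_2$ be skew, let $\xi,\mu\in[a,b]$, and put $\Gamma(z)=\|A_1z\|^2+\|A_2z\|^2$. Let $x'$ be a $\xi$-step for $A_1$ from $x$, and let $x''$ be a $\mu$-step for $A_2$ from $x'$. Then, for every $z$,*

$$\|x''-z\|^2\le\|x-z\|^2-2\langle(\xi A_1+\mu A_2)z,x-z\rangle+C\Gamma(z)-c\|x''-x\|^2. \tag{2.4}$$

*Moreover, if $g=\beta x+(1-\beta)x''$, then for all $z,z'$,*

$$\|g-z'\|^2\le\|x-z\|^2-2\langle\Delta,x-z\rangle+C\bigl(\Gamma(z)+\|z'-z\|^2\bigr), \tag{2.5}$$

*where $\Delta=z'-z+(1-\beta)(\xi A_1+\mu A_2)z$.*

*Proof* For a single step we have the identity

$$\|x'-z\|^2=\|x-z\|^2-2\lambda\langle Ay,y-z\rangle+\|x'-y\|^2-\|x-y\|^2.$$

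Skewness gives $\langle Ay,y-z\rangle=\langle Az,x-z\rangle+\langle Az,y-x\rangle$. By Young's inequality,

$$\|x'-z\|^2\le\|x-z\|^2-2\lambda\langle Az,x-z\rangle+C\lambda^2\|Az\|^2-c\|x'-x\|^2. \tag{2.6}$$

Apply (2.6) twice, and absorb the term $-2\mu\langle A_2z,x'-x\rangle$ by Young's inequality. This proves (2.4).

By convexity of the squared norm,

$$\|g-z\|^2\le\|x-z\|^2-2(1-\beta)\langle(\xi A_1+\mu A_2)z,x-z\rangle+C\Gamma(z)-c\|g-x\|^2.$$

We also have

$$\|g-z'\|^2=\|g-z\|^2-2\langle z'-z,x-z\rangle-2\langle z'-z,g-x\rangle+\|z'-z\|^2.$$

One more use of Young's inequality gives (2.5). □

## 3 Main results

Let $\lambda_t=(\lambda_{1,t},\dots,\lambda_{m,t})\in[a,b]^m$ and $T_t=T_{\lambda_t}$. We study the scheme

$$x_{t+1}=\alpha_tx_0+\beta x_t+\gamma_tT_tx_t,\qquad\gamma_t=1-\alpha_t-\beta,\qquad t\ge0, \tag{3.1}$$

in two cases, each with its own exponent $\sigma$:

- the *plain* case: $\alpha_t=0$ and $\sigma=\frac14$;
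- the *anchored* case: $\alpha_t=2/(t+t_0)$, where $t_0=4/(1-\beta)$, and $\sigma=\frac12$.

In both cases $\gamma_t\ge(1-\beta)/2$. For $\beta>0$, the anchored scheme is scheme (3.1) of [1] with only the inclusions present and with a constant viscosity mapping.

Put $\delta_t=|\lambda_{t+1}-\lambda_t|_\infty$. A *change* is an index $t$ with $\delta_t\ne0$. For a class $\Lambda$ of sequences $(\lambda_0,\dots,\lambda_{n-1})$, define

$$\mathcal E_n(\Lambda)=\sup\rho(x_n).$$

The supremum is over all sequences in $\Lambda$, all Hilbert spaces, all systems (1.1) with $\Omega\neq\emptyset$, and all $x_0$ with $\operatorname{dist}(x_0,\Omega)\le1$.

The theorems will follow from three propositions. The first reduces the upper bounds to a scalar recursion.

**Proposition 3.1** *Let $n\ge1$ and $\operatorname{dist}(x_0,\Omega)\le1$. Set $\lambda_n=\lambda_{n-1}$, which does not affect $x_n$. There are nonnegative numbers $s_t,u_t$, $0\le t\le n$, with $s_n=\rho(x_n)$, such that*

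$$\sum_{t=0}^ns_t^2\le C,\qquad cs_t^2\le u_t\le C\Bigl(s_t+\frac1n\Bigr),\qquad\min_tu_t\le Cn^{-2\sigma}, \tag{3.2}$$

$$u_{t+1}\le u_t+C\delta_ts_t\qquad(0\le t<n). \tag{3.3}$$

*Proof* Let $p$ be the projection of $x_0$ onto $\Omega$. Put

$$D_t=\|x_t-p\|^2,\qquad r_t=\rho(x_t),\qquad v_t=\|x_{t+1}-x_t\|.$$

By induction $D_t\le1$. Lemma 2.2(ii) gives

$$cr_t^2\le D_t-D_{t+1}+\alpha_t \tag{3.4}$$

and $r_t^2\le C\|x_t-T_tx_t\|$. Since $v_t$ differs from $\gamma_t\|x_t-T_tx_t\|$ by at most $2\alpha_t$, the number $y_t=(v_t-2\alpha_t)^++\alpha_t$ satisfies

$$cr_t^2\le y_t\le C(r_t+\alpha_t). \tag{3.5}$$

Subtracting consecutive instances of (3.1) and using Lemma 2.2(iii), we get

$$v_{t+1}\le(1-\alpha_{t+1})v_t+2(\alpha_t-\alpha_{t+1})+C\delta_tr_t.$$

In both cases $\alpha_t-\alpha_{t+1}=\alpha_t\alpha_{t+1}/2$. Hence

$$v_{t+1}-2\alpha_{t+1}\le(1-\alpha_{t+1})(v_t-2\alpha_t)+C\delta_tr_t. \tag{3.6}$$

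Put $\pi_t=1$ in the plain case and $\pi_t=\alpha_n/\alpha_t$ in the anchored case. Then

$$\pi_t\le\pi_{t+1}\le\min\{1,2\pi_t\},\qquad\pi_{t+1}(1-\alpha_{t+1})\le\pi_t,\qquad\pi_t\alpha_t=\alpha_n\le2/n.$$

Define $u_t=\pi_ty_t$ and $s_t=\sqrt{\pi_t}\,r_t$. Then (3.6) gives (3.3), and (3.5) gives the middle part of (3.2). Multiplying (3.4) by $\pi_t$ and summing by parts gives
$$c\sum_t s_t^2\le1+(n+1)\alpha_n\le3.$$

In the plain case some $s_t$ is at most $Cn^{-1/2}$, and hence so is the corresponding $u_t$. In the anchored case $u_0\le C\pi_0\le C/n$. □

We turn to the lower bounds. The two operators will be sums of rotations of increasing speeds, linked in a chain. Each rotation cancels in $\xi A_1+\mu A_2$ at one particular step size $\xi$. A cancelled rotation of speed $\omega'$ still produces an individual residual of order $\omega'$, but it disturbs the iteration by only about $\omega'^2$ per step. An active rotation of speed $\omega$ can therefore carry the iterate into a cancelled rotation of speed about $\sqrt\omega$. Changing $\xi$ activates the faster rotation, and the process repeats.

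Fix a small $\kappa\in(0,\frac12]$. Until the last step of the next proof, the constants $c,C$ do not depend on $\kappa$. Let

$$n\ge1,\qquad h\in(0,1],\qquad\varepsilon\in(0,\kappa],\qquad\ell_0,\mu\in[a,b].$$

For $j\ge0$ define

$$h_j=2^{-j}h,\qquad\ell_j=\ell_0-h+h_j,\qquad\omega_j=\kappa^3h\,4^{-j}\varepsilon^{2^j},\qquad N_j=\Bigl\lceil\frac{\pi}{2(1-\beta)h_j\omega_j}\Bigr\rceil.$$

For $j\geq1$ we have

$$\ell_{j-1}-\ell_j=h_j,\qquad\omega_{j-1}^2=16\kappa^32^{-j}h_j\omega_j. \tag{3.7}$$

Let $Q$ be the least $j\ge0$ with $n\omega_j^2\le\kappa$. If $Q\ge1$, then $n\omega_{Q-1}^2>\kappa$. So, for $\kappa$ small enough,

$$\sum_{j=1}^QN_j\le\frac C{h_Q\omega_Q}\le\frac{C\kappa^3}{\omega_{Q-1}^2}\le C\kappa^2n\le\frac{\kappa n}2. \tag{3.8}$$

A *schedule* is a sequence $\xi_0,\dots,\xi_{n-1}$ in $[a,b]$ made of the following consecutive parts.

- It begins with a *waiting period*, possibly empty, in which $\xi_t=\ell_Q$ with at most $\sqrt{\kappa n}$ exceptions.
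- It continues with *stages* $j=Q,Q-1,\dots,1$. Stage $j$ consists of a *delay* of $M_j\ge0$ steps with $\xi_t\in[\ell_j,\ell_{j-1}]$, followed by a *transfer* of $N_j$ steps with $\xi_t=\ell_{j-1}$.

**Proposition 3.2** *Let $\kappa$ be sufficiently small. Suppose that a schedule satisfies*

$$\sum_{j=1}^{Q-1}(\omega_j^2+h_j\omega_{j+1})M_j\le\kappa. \tag{3.9}$$

*In the anchored case suppose also that $\sum_{j=1}^QM_j\le\kappa n/2$. Take $\lambda_{1,t}=\xi_t$, and $\lambda_{k,t}=\mu$ for $k\ge2$.*

*Then there are a Hilbert space $H$, skew operators $A_1,A_2$ of norm at most $1/(2b)$, and a unit vector $x_0$ such that, for $R_1=A_1$, $R_2=A_2$ and all other operators zero,*

$$\rho(x_n)\ge c\,h\varepsilon.$$

*If every $M_j$ is zero, then $\dim H=Q+2$. The estimate remains valid if $T_{k,\lambda}$, $k=1,2$, is replaced by any mapping that performs a $\lambda$-step for $A_k$.*

*Proof* **Step 1. The links.** Put $L_0=\pi/2$ and $M_0=0$. For $1\le j\le Q$ put

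$$L_j=\frac\pi2+(1-\beta)\,\omega_j\sum_{t\text{ in the delay of stage }j}(\xi_t-\ell_j).$$

For each $j\le Q$ we choose a Hilbert space $E_j$, a skew operator $K_j$ on it, and a curve of unit vectors $\phi_j:[0,L_j]\to E_j$ such that

$$\phi_j(s)\perp\phi_j(s')\quad\text{if }|s-s'|\ge\pi/2, \tag{3.10}$$

$$\|\phi_j'\|,\ \|\phi_j''\|,\ \|K_j\phi_j\|\le C,\qquad\|\phi_j'+K_j\phi_j\|\le C\omega_j,\qquad\|\omega_jK_j\|\le\sqrt{\omega_j}. \tag{3.11}$$

If $M_j=0$, take $E_j=\mathbf R^2$, $\phi_j(s)=(\cos s,\sin s)$ and $K_j(u,v)=(v,-u)$.

If $M_j>0$, take $E_j=L^2(\mathbf R)$ and $\phi_j(s)=\chi(\cdot-s)$, where $\chi$ is a fixed smooth function of norm one supported in $(0,\pi/2)$. Define

$$K_jf=\frac{f(\cdot+\sqrt{\omega_j})-f(\cdot-\sqrt{\omega_j})}{2\sqrt{\omega_j}}.$$

Then (3.10) holds because the supports are disjoint, and (3.11) follows from Taylor's formula.

**Step 2. The operators.** Let $E_j'$ be the orthogonal complement in $E_j$ of the orthonormal pair $\phi_j(0),\phi_j(L_j)$. Let $H$ be the orthogonal sum of the spaces $E_0',\dots,E_Q'$ and a space with orthonormal basis $e_{-1},e_0,\dots,e_Q$. Embed $E_j$ in $H$ by the identifications

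$$\phi_j(0)=e_j,\qquad\phi_j(L_j)=e_{j-1}.$$

Extend $K_j$ by zero on $E_j^\perp$, and put $K_{Q+1}=0$. For $z\in E_j$ with $j\ge1$, we have $K_iz=0$ when $|i-j|\ge2$, and

$$\|K_{j+1}z\|\le C|\langle z,e_j\rangle|,\qquad\|K_{j-1}z\|\le C|\langle z,e_{j-1}\rangle|. \tag{3.12}$$

Define

$$A_1=\sum_{j=0}^Q\omega_jK_j,\qquad A_2=-\frac1\mu\sum_{j=0}^Q\ell_j\omega_jK_j,\qquad x_0=e_Q.$$

Both operators are skew. Their norms are at most $C\kappa^{3/2}$, which is below $1/(2b)$ for small $\kappa$. Moreover,

$$\xi A_1+\mu A_2=\sum_{j=0}^Q(\xi-\ell_j)\omega_jK_j. \tag{3.13}$$

By (2.4) with $z=0$, all the points $x_t$ and $T_tx_t$ lie in the unit ball.

**Step 3. A comparison sequence.** During the waiting period let $z_t=e_Q$. In stage $j$ let $z_t=\phi_j(\tau_t)$, where $\tau_t$ starts at $0$ and

$$\tau_{t+1}=\min\{L_j,\ \tau_t+(1-\beta)(\xi_t-\ell_j)\omega_j\}.$$

The truncation at $L_j$ can act only at the last step of the stage. Stage $j$ starts at $e_j$ and ends at $e_{j-1}$. Hence $z_0=x_0$ and $z_n=e_0$.

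Put

$$\Delta_t=z_{t+1}-z_t+(1-\beta)(\xi_tA_1+\mu A_2)z_t,\qquad\Phi_t=\|\Delta_t\|+\Gamma(z_t)+\|z_{t+1}-z_t\|^2.$$

The point $x_{t+1}$ is within $2\alpha_t$ of $\beta x_t+(1-\beta)T_tx_t$. So (2.5) gives

$$\|x_{t+1}-z_{t+1}\|^2\le\|x_t-z_t\|^2+C\Phi_t+8\alpha_t. \tag{3.14}$$

During the waiting period the term $8\alpha_t$ can be omitted. Indeed, there $z_t=z_{t+1}=x_0$, and

$$\|x_{t+1}-x_0\|^2\le\beta\|x_t-x_0\|^2+\gamma_t\|T_tx_t-x_0\|^2,$$

so (2.4) applies directly. In the anchored case the stages occupy at most the last $\kappa n$ steps, and on these steps $\alpha_t\le4/n$. The terms $8\alpha_t$ therefore contribute at most $32\kappa$ in total.

**Step 4. The sum of the errors.** In the waiting period only $K_Q$ acts on $z_t$. By (3.13), $\Phi_t\le C\omega_Q^2$ when $\xi_t=\ell_Q$, and $\Phi_t\le C\omega_Q$ at the exceptional steps. The total is at most

$$C\bigl(n\omega_Q^2+\sqrt{\kappa n}\,\omega_Q\bigr)\le C\kappa.$$

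Now let $t$ belong to stage $j$. By (3.13), $\Delta_t$ is the sum of three terms.

- The first is $z_{t+1}-z_t+(1-\beta)(\xi_t-\ell_j)\omega_jK_jz_t$. By (3.11) its norm is at most $C\omega_j^2$, except at the last step of the stage, where it is at most $C\omega_j$.
- The second is $(1-\beta)(\xi_t-\ell_{j+1})\omega_{j+1}K_{j+1}z_t$. Its norm is at most $Ch_j\omega_{j+1}$, and it vanishes if $j=Q$.
- The third is $(1-\beta)(\xi_t-\ell_{j-1})\omega_{j-1}K_{j-1}z_t$, and it always vanishes. During the delay, $\tau_t\le L_j-\pi/2$, so $K_{j-1}z_t=0$ by (3.10) and (3.12). During the transfer, $\xi_t=\ell_{j-1}$.

Similarly, $\Gamma(z_t)+\|z_{t+1}-z_t\|^2$ is at most $C\omega_j^2$ during the delay and at most $C\omega_{j-1}^2$ during the transfer.

The delay of stage $Q$ thus contributes at most $Cn\omega_Q^2\le C\kappa$ to $\sum_t\Phi_t$. The other delays contribute at most $C\kappa$ by (3.9). By (3.7), the transfers contribute at most

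$$C\sum_{j=1}^Q\Bigl(\frac{\omega_{j-1}^2+h_j\omega_{j+1}}{h_j\omega_j}+\omega_j\Bigr)\le C\sum_{j\ge1}\bigl(\kappa^32^{-j}+\varepsilon^{2^j}\bigr)\le C\kappa.$$

Summing (3.14) now gives $\|x_n-e_0\|^2\le C\kappa$. We fix $\kappa$ so small that this bound is at most $1/16$.

**Step 5. The residual.** Let $x$ be any point with $\|x-e_0\|\le\frac12$. Write $T_{1,b}x=x-bA_1y$ as in Definition 2.1, so that $\|x-y\|\le C\rho(x)$. Since $A_1e_{-1}=\omega_0e_0$ and $A_1$ is skew,

$$\rho(x)\ge b|\langle A_1y,e_{-1}\rangle|=b\omega_0|\langle y,e_0\rangle|\ge b\omega_0\bigl(\tfrac12-C\rho(x)\bigr).$$

As $\omega_0\le1$, it follows that $\rho(x)\ge c\omega_0=c\kappa^3h\varepsilon$. Taking $x=x_n$ completes the proof. □

We call (1.1) *affine* if all the mappings $T_{k,\lambda}$ are affine. This holds when each $B_k$ is affine and each $R_k$ has an affine graph.

**Proposition 3.3** *Let (1.1) be an affine system in $\mathbf R^d$, $d\ge2$, and let $\operatorname{dist}(x_0,\Omega)\le1$. For arbitrary steps in $[a,b]$, in both the plain and the anchored case,*

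$$\rho(x_n)\le Cn^{-2^{1-d}}.$$

*Here and in the proof, the constants also depend on $d$.*

*Proof* After a translation, $0\in\Omega$, all the mappings $T_{k,\lambda}$ are linear, and $\|x_t\|\le1$. We may assume $n\ge2d+2$. Choose an orthonormal basis $f_1,\dots,f_d$ and numbers $0\le w_1\le\dots\le w_d$ with

$$\rho(x)^2\asymp\sum_k\|x-T_{k,b}x\|^2=\sum_iw_i^2\langle x,f_i\rangle^2.$$

Let $P_i$ be the orthogonal projection onto $\operatorname{span}\{f_i,\dots,f_d\}$, and let $n_i=\lceil in/(d+1)\rceil$. We claim that, for $1\le i\le d$,

$$w_i\|P_ix_t\|\le Cn^{-2^{-i}}\qquad(n_{i+1}\le t\le n). \tag{3.15}$$

Suppose that (3.15) holds for all indices below $i$. For $t\ge n_i$, both $\rho(x_t-P_ix_t)$ and $\alpha_t$ are then at most $Cn^{-2^{1-i}}$. Let $g\in(0,1]$ be any number such that $\|T_ty\|\le(1-g)\|y\|$ for all $t$ and all $y$ in the range of $P_i$. Lemma 2.2(i), applied to $x_t-P_ix_t$, gives

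$$\|P_ix_{t+1}\|\le(1-cg)\|P_ix_t\|+Cn^{-2^{1-i}}\qquad(n_i\le t<n).$$

Iterating, and using $ge^{-cgn}\le C/n$, we obtain

$$g\|P_ix_t\|\le Cn^{-2^{1-i}}\qquad(n_{i+1}\le t\le n). \tag{3.16}$$

If $w_i=0$, then (3.15) is trivial. Otherwise Lemma 2.2(ii) allows $g=cw_i^2$. Since $\|P_ix_t\|\le1$, (3.16) implies (3.15). This proves the claim.

It remains to improve the bound for $i=d$. Fix $\lambda\in[a,b]^m$ and put $D=1-\|T_\lambda f_d\|^2$. For a given $k$, the operator $N=I-T_{k,\lambda_k}$ is monotone. Hence $[x]=\langle Nx,x\rangle^{1/2}$ is a seminorm, and $[x]^2\le2\|x\|^2$. The Cauchy–Schwarz inequality for $N+N^*$ gives

$$|\langle Nf_d,f_i\rangle|\le\|Nf_i\|+[f_i]^2+[f_d]^2\qquad(i<d).$$

Therefore $\|Nf_d\|\le C(w_{d-1}+[f_d]^2)$.

Let $y_0=f_d,y_1,\dots,y_m$ be the intermediate points from the proof of Lemma 2.2. By (2.3), $\|f_d-y_{k-1}\|^2\le CD$, and

$$2[y_{k-1}]^2=\|y_{k-1}\|^2-\|y_k\|^2+\|y_{k-1}-y_k\|^2\le CD.$$

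Thus $[f_d]^2\le CD$. Since $k$ was arbitrary,

$$w_d\le C_1(w_{d-1}+D).$$

If $w_d\le2C_1w_{d-1}$, then (3.15) with $i=d-1$ gives $w_d\|P_dx_n\|\le Cn^{-2^{1-d}}$. Otherwise $D\ge w_d/(2C_1)$ for every $\lambda$. We may then take $i=d$ and $g=cw_d$ in (3.16), which gives the same bound. Together with (3.15) for $i<d$, this proves the proposition. □

We can now prove the main theorems. Each of them holds in both the plain and the anchored case. Put $h_*=\min\{1,b-a\}$.

**Theorem 3.1** *Let $\Lambda_q$ be the class of step sequences in $[a,b]^m$ with at most $q$ changes. For all $n\ge1$ and $q\ge0$,*

$$\mathcal E_n(\Lambda_q)\asymp n^{-\sigma/2^q},$$

*with constants independent of $n$ and $q$. The lower bound holds for two skew operators, with one step sequence nondecreasing and the others constant.*

*Proof* By Proposition 3.1 the numbers $u_t$ are bounded by a constant. We have $u_{t+1}\le u_t$ when $\delta_t=0$, and $u_{t+1}\le C\sqrt{u_t}$ at a change. After dividing $u_t$ by a sufficiently large constant, the latter inequality becomes $u_{t+1}\le\sqrt{u_t}$, and some $u_t$ is at most $n^{-2\sigma}$. Hence $u_n\le n^{-2\sigma/2^q}$ in this normalization. The upper bound follows from $\rho(x_n)^2\le Cu_n$.

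For the lower bound take $h=h_*$, $\ell_0=a+h$ and $\mu=a$.

First let $\varepsilon=\kappa n^{-1/2^{q+1}}$. Then $n\omega_q^2\le\kappa$, so $Q\le q$. Take all $M_j=0$, and put $\xi_t=\ell_Q$ throughout the waiting period. This schedule exists by (3.8) and has $Q$ changes. Proposition 3.2 gives

$$\rho(x_n)\ge cn^{-1/2^{q+1}},\qquad\dim H\le q+2, \tag{3.17}$$

for both versions of the scheme. This settles the anchored case.

In the plain case let $\varepsilon=\kappa n^{-1/2^{q+2}}$, so that $Q\le q+1$. If $Q=0$, use the constant schedule. If $Q\ge1$, omit the waiting period, take $M_j=0$ for $j<Q$, and take

$$M_Q=n-\sum_{j=1}^QN_j,$$

with $\xi_t=\ell_{Q-1}$ throughout stage $Q$. This schedule has $Q-1\le q$ changes, and the sum in (3.9) is zero. Proposition 3.2 gives $\rho(x_n)\ge cn^{-1/2^{q+2}}$. □

**Theorem 3.2** *Let $V\ge0$ and $0<\eta\le1$. Let $\Lambda_{V,\eta}$ be the class of step sequences in $[a,b]^m$ with $\sum_t\delta_t\le V$ and $\max_t\delta_t\le\eta$. Put $W=\min\{1,V,n\eta\}$. Then*

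$$\mathcal E_n(\Lambda_{V,\eta})\asymp n^{-\sigma}+\min\{W,(W\eta)^{1/4}\},$$

*with constants independent of $n$, $V$ and $\eta$.*

*Proof* Put $W_0=\min\{V,n\eta\}$, so that $\sum_t\delta_t\le W_0$. By (3.2) and (3.3), $\sqrt{u_{t+1}}\le\sqrt{u_t}+C\delta_t$. Starting from an index at which $u_t$ is minimal, we get

$$\rho(x_n)\le C(n^{-\sigma}+W_0).$$

The Cauchy–Schwarz inequality also gives, for every $t\le n$,

$$u_n\le u_t+C\Bigl(\sum_{i=t}^{n-1}\delta_i^2\Bigr)^{1/2}. \tag{3.18}$$

Hence $\rho(x_n)\le C(n^{-\sigma}+(W_0\eta)^{1/4})$. This proves the upper bound when $W_0\le1$.

If $W_0>1$, then $\eta>1/n$. By (3.2), some $t\in[n-\lfloor1/\eta\rfloor,n]$ has $u_t\le C\sqrt\eta$. Then (3.18) gives $u_n\le C\sqrt\eta$, as required.

For the lower bound, the term $n^{-\sigma}$ comes from Theorem 3.1 with $q=0$. For the other term assume $W>0$, and take

$$h=\frac{\kappa h_*W}2,\qquad\ell_0=a+h,\qquad\mu=a,\qquad\varepsilon=\kappa\min\{1,(\eta/W^3)^{1/4}\}.$$

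Wait at the value $\ell_Q$. In stage $j$ take $M_j=\lceil h_j/\eta\rceil-1$, with delay values $\ell_j+\eta,\dots,\ell_j+M_j\eta$. The increments are at most $\eta$, and the total variation is at most $h\le V$. Also

$$\sum_jM_j\le\frac h\eta\le\frac{\kappa n}2,$$

so the schedule fits into $n$ steps by (3.8). For $j\ge1$ we have $\omega_j^2+h_j\omega_{j+1}\le2h^2\varepsilon^4$. The sum in (3.9) is therefore at most $2h^3\varepsilon^4/\eta\le2\kappa^4\le\kappa$. Proposition 3.2 gives

$$\rho(x_n)\ge ch\varepsilon\ge c\min\{W,(W\eta)^{1/4}\}.\qquad\square$$

The examples above depend on $n$. The next one does not.

**Theorem 3.3** *Let $\epsilon_n>0$ and $\epsilon_n\to0$. There are two skew operators on $\ell^2$, a starting point of norm at most one, and step sequences in $[a,b]$, one nondecreasing and the others constant, such that*

$$\limsup_{n\to\infty}\frac{\rho(x_n)}{\epsilon_n}=\infty.$$

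*Proof* Put $n_0=0$. Choose integers $n_i$, $i\ge1$, increasing so fast that

$$n_{i-1}\le\min\{\sqrt{\kappa n_i},\,n_i/2\},\qquad\epsilon_{n_i}\le8^{-i}.$$

For each $i$, use the data

$$n=n_i,\qquad h=2^{-i}h_*,\qquad\ell_0=a+(1-2^{-i})h_*,\qquad\mu=a,\qquad\varepsilon=\kappa,$$

with all $M_j=0$. For $n_{i-1}\le t<n_i$, let $\xi_t$ follow the corresponding schedule without exceptions. The resulting infinite sequence is nondecreasing and lies in $[a,b]$. Its first $n_i$ terms form a schedule for the $i$th data, with the first $n_{i-1}$ terms counted as exceptions in the waiting period.

Proposition 3.2 gives finite-dimensional operators $A_1^{(i)},A_2^{(i)}$ of norm at most $1/(2b)$, and unit vectors $x_0^{(i)}$. Take

$$A_k=\bigoplus_iA_k^{(i)},\qquad x_0=\bigoplus_i2^{-i}x_0^{(i)}.$$

The iteration is linear in $x_0$ and acts on each summand separately. Therefore $\rho(x_{n_i})\ge c4^{-i}\ge c2^i\epsilon_{n_i}$. □

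**Theorem 3.4** *Let $d\ge2$. The supremum of $\rho(x_n)$ over consistent affine systems in $\mathbf R^d$, starting points with $\operatorname{dist}(x_0,\Omega)\le1$, and arbitrary step sequences in $[a,b]^m$ has exact order*

$$n^{-1/2^{d-1}}.$$

*The constant in the upper bound depends on $d$.*

*Proof* Combine Proposition 3.3 with (3.17) for $q=d-2$, extending the operators by zero if necessary. □

**Remark 3.1** The steps in Theorem 3.3 satisfy the first alternative in (1.2). So that hypothesis guarantees no rate, even for linear problems. Under the second alternative, our anchor weights give $\delta_t=O(1/t)$. By (3.2), some $t\in[n/2,n]$ has $u_t\le Cn^{-1/2}$, and (3.18) then yields $\rho(x_n)=O(n^{-1/4})$.

**Remark 3.2** In the plain case, (3.4) gives $\min_{t\le n}\rho(x_t)\le Cn^{-1/2}$ for arbitrary steps. The slower rates above are therefore specific to the last iterate.

**Remark 3.3** The lower bounds use rotations. We make no claim that the upper bounds are sharp within the narrower classes of projections or subdifferentials. Theorem 3.4 concerns affine systems only, and we do not determine the exact order for nonlinear systems in a fixed dimension.

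## 4 Applications

We first consider the explicit steps used for systems of variational inequalities.

**Theorem 4.1** *The lower bounds in Theorems 3.1–3.4 remain valid if the mappings $T_{k,\lambda}$, both in (3.1) and in the definition of $\rho$, are required to be of either of the following kinds:*

(a) *forward steps $I-\lambda F_k$, where $F_k$ is linear and $\zeta$-inverse-strongly monotone;*

(b) *extragradient steps $I-\lambda A_k(I-\lambda A_k)$, where $A_k$ is skew and $b\|A_k\|\le\frac12$.*

*Proof* By the last assertion of Proposition 3.2, it suffices to check Definition 2.1.

For (a), take the Yosida approximation $F_k=A_k(I+\zeta A_k)^{-1}$, which is $\zeta$-inverse-strongly monotone. With $y=(I+\zeta A_k)^{-1}x$, we have $x'=x-\lambda A_ky$ and $x'-y=(1-\lambda/\zeta)(x-y)$.

For (b), take $y=x-\lambda A_kx$. Then $x'-y=\lambda A_k(x-y)$.

In both cases $\|x'-y\|\le\theta\|x-y\|$. Both kinds of step are linear and respect direct sums, as the proof of Theorem 3.3 requires. □

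In particular, the $O(n^{-1/2})$ last-iterate bound for one monotone variational inequality [8, 9] fails for alternating extragradient steps on two consistent ones, even with constant step sizes.

The multi-step schemes of [1, 2] also form convex combinations of a point and its images under several mappings. The weights of these combinations obey the same laws as the step sizes.

**Theorem 4.2** *Assume $mb\le1$. Replace (1.1) by the common fixed point problem for firmly nonexpansive mappings $S_1,\dots,S_m$, assumed consistent, and put*

$$T_\lambda=I-\sum_{k=1}^m\lambda_k(I-S_k),\qquad\rho(x)=\max_k\|x-S_kx\|.$$

*Then Theorems 3.1–3.3 hold for (3.1), with resolvents of skew operators giving the lower bounds.*

*Proof* The mapping $T_\lambda$ is a convex combination of $I,S_1,\dots,S_m$. Parts (i) and (iii) of Lemma 2.2 are immediate. Part (ii) follows from firm nonexpansiveness and convexity of the squared norm. The upper bounds used only that lemma.

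For the lower bounds, take $S_k=(I+A_k)^{-1}$ for $k=1,2$, and $S_k=I$ otherwise. Apply (2.6) with $\lambda=1$ to $S_1$ and $S_2$, and use convexity. This gives (2.4) with $x''=T_\lambda x$, $\xi=\lambda_1$ and $\mu=\lambda_2$, and hence also (2.5). The proof of Proposition 3.2 now applies, with $b$ replaced by $1$ in Step 5. □

Finally, the repeated loss of square roots does not occur when the steps are drawn at random after the problem has been fixed. For comparison, an $O(n^{-1/2})$ last-iterate bound on function values for stochastic gradient descent with common minimizers was proved in [18].

**Theorem 4.3** *Consider the plain scheme (3.1). Let $\lambda_0,\lambda_1,\dots$ be independent, with any common distribution on $[a,b]^m$. Then*

$$\sup\ \mathbf E\,\rho(x_n)^2\asymp n^{-1/2},$$

*where the supremum is over deterministic consistent systems (1.1) in arbitrary Hilbert spaces and deterministic $x_0$ with $\operatorname{dist}(x_0,\Omega)\le1$. The constants do not depend on the distribution.*

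*Proof* Let $p$ be the projection of $x_0$ onto $\Omega$, and put $G_t=\beta I+(1-\beta)T_t$. For $0\le s\le n$, let
$$x^{(s)}=G_n\cdots G_{s+1}x_s$$
be the result of omitting step $s$. Then $x^{(s)}$ has the same distribution as $x_n$, and

$$\|x_{n+1}-x^{(s)}\|\le\|x_{s+1}-x_s\|\le C\rho(x_s).$$

By (3.4),

$$c\,\mathbf E\rho(x_n)^2\le\mathbf E\bigl(\|x^{(s)}-p\|^2-\|x_{n+1}-p\|^2\bigr)\le C\,\mathbf E\rho(x_s).$$

Averaging over $s$ and using $\sum_s\rho(x_s)^2\le C$ gives the upper bound.

For the lower bound take $\ell_0=\mathbf E\lambda_{1,0}$, $\mu=\mathbf E\lambda_{2,0}$, $h=1$ and $\varepsilon=\kappa n^{-1/4}$. Then $Q\le1$, and the constant sequence $\xi_t=\ell_0$ is a schedule, as in the proof of Theorem 3.1. Use the operators and the deterministic comparison sequence $z_t$ constructed for this schedule in Proposition 3.2.

Apply (2.5) with the random steps. The vector $\Delta$ equals $\Delta_t$ plus a term of mean zero that is independent of $x_t$. Hence (3.14) holds in expectation, and $\mathbf E\|x_n-e_0\|^2\le1/16$. With probability at least $3/4$ we have $\|x_n-e_0\|\le\frac12$. On this event, Step 5 of the proof of Proposition 3.2 gives $\rho(x_n)\ge cn^{-1/4}$. □

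## References

1. Ceng, LC, Wen, CF: Relaxed extragradient methods for systems of variational inequalities. J. Inequal. Appl. **2015**, 140 (2015)
2. Marino, G, Muglia, L, Yao, Y: Viscosity methods for common solutions of equilibrium and variational inequality problems via multi-step iterative algorithms and common fixed points. Nonlinear Anal. **75**, 1787–1798 (2012)
3. Brézis, H, Lions, PL: Produits infinis de résolvantes. Isr. J. Math. **29**, 329–345 (1978)
4. Gu, G, Yang, J: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
5. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
6. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
7. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
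8. Gorbunov, E, Loizou, N, Gidel, G: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: Proceedings of AISTATS (2022)
9. Cai, Y, Oikonomou, A, Zheng, W: Finite-time last-iterate convergence for learning in multi-player games. In: Advances in Neural Information Processing Systems 35 (2022)
10. Leuştean, L, Nicolae, A: Effective results on compositions of nonexpansive mappings. arXiv:1306.5307 (2013)
11. Kohlenbach, U: On the quantitative asymptotic behavior of strongly nonexpansive mappings in Banach and geodesic spaces. Isr. J. Math. **216**, 215–246 (2016)
12. Reich, S, Zalas, R: Polynomial estimates for the method of cyclic projections in Hilbert spaces. Numer. Algorithms **94**, 1217–1242 (2023)
13. Evron, I, Moroshko, E, Ward, R, Srebro, N, Soudry, D: How catastrophic can catastrophic forgetting be in linear regression? In: Proceedings of COLT (2022)
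14. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383–390 (1979)
15. Solodov, MV, Svaiter, BF: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
16. Kopecká, E, Paszkiewicz, A: Strange products of projections. Isr. J. Math. **219**, 271–286 (2017)
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
18. Attia, A, Schliserman, M, Sherman, U, Koren, T: Fast last-iterate convergence of SGD in the smooth interpolation regime. Preprint (2025)
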